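# Pairwise kernels cannot be replaced by scoring kernels: the exact price in ranking error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise learning algorithms work in a reproducing kernel Hilbert space of functions of two inputs, whereas most ranking algorithms learn a score of one input. We ask whether the former are needed when the true order is transitive. For the least squares loss they are not. For the ranking error they are, and no sample size removes the gap. Consider noiseless grades obtained by thresholding a ratio of two linear functions on $\mathbb R^d$. A bilinear pairwise kernel ranks them with expected error $d^2/T$ from $T$ examples under every input distribution. We prove that, in a dimension independent of $T$, every kernel method for scores has worst-case error at least $e(\pi)-\varepsilon$, where $e(\pi)$ is an explicit function of the grade probabilities. This holds for all kernels, random or not, and all choices of coefficients. The constant $e(\pi)$ is sharp. It equals $0$ for two grades and $1/9$ for three equally likely grades, and it tends to $1/4$ for many equally likely grades.

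**Keywords:** Pairwise learning; Ranking; Learning theory; Reproducing kernel Hilbert space; Lower bounds

## 1. Introduction

In supervised learning we observe examples $\{(x_t,y_t)\}_{t=1}^T$ drawn independently from a probability measure $\rho$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$. In ranking, the aim is to predict which of two new inputs has the larger output. The usual approach learns a score $g:\mathcal X\to\mathbb R$ and compares $g(x)$ with $g(\tilde x)$. Given a kernel $G$ on $\mathcal X$, ridge regression, the ranking support vector machine, regularized least squares ranking and their online versions all return a score of the form
$$g=\sum_{t=1}^T\alpha_t\,G(x_t,\cdot).\tag{1.1}$$

Pairwise learning instead builds a function $f(x,\tilde x)$ in a reproducing kernel Hilbert space (RKHS) on $\mathcal X^2$. The online algorithm OPERA of Ying and Zhou [22] is of this kind. Chen and Lei [9] showed that its iterates are almost bounded and obtained least squares rates arbitrarily close to $O(T^{-1/2})$. They motivate their loss by the ranking error, and identify it with a ranking loss written for differences $g(x)-g(\tilde x)$. Their target function is itself such a difference. Yet an iterate of OPERA involves of the order of $T^2$ kernel sections, while (1.1) involves $T$. Kernels on $\mathcal X^2$ are usually justified by intransitive preferences [8,19], which cannot occur when $y$ is a function of $x$. This leaves a basic question about the framework. If the true order is given by a score, can a pairwise kernel learn anything that a well chosen kernel on $\mathcal X$ cannot?

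This paper answers the question. For the least squares loss, scores lose only $O(1/T)$. For the ranking error, we exhibit a class of transitive problems that a finite-dimensional pairwise kernel learns at the rate $O(1/T)$, and that no method of the form (1.1) learns uniformly at any sample size. We also determine the exact error at which such methods stall. Our analysis rests on showing that bounded intervals of score values cannot tell the grades apart. In effect, a score can only send an input far up or far down, and so conveys one bit about its grade.

## 2. Main results

Write $[n]=\{1,\dots,n\}$ and $\Delta g(x,\tilde x)=g(x)-g(\tilde x)$. The input space $\mathcal X$ is finite throughout. The lower bound passes to any larger input space by restriction. For independent examples $(x,y),(\tilde x,\tilde y)$ from $\rho$, the *ranking error* of $f:\mathcal X^2\to\mathbb R$ is
$$\mathcal R(f)=\Pr\{(y-\tilde y)f(x,\tilde x)<0\}+\tfrac12\Pr\{y\ne\tilde y,\ f(x,\tilde x)=0\}.$$

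Let $q\ge2$, let $\pi=(\pi_1,\dots,\pi_q)$ be a probability vector with positive entries, and let $\mathcal X\subset(0,1]^d$. Denote by $\mathcal P(\mathcal X,\pi)$ the set of distributions on $\mathcal X\times[q]$ under which the *grade* $y$ has law $\pi$ and
$$y=\chi\Big(\frac{\langle u,x\rangle}{\langle v,x\rangle}\Big)\quad\text{almost surely}\tag{2.1}$$
for some $u\in\mathbb R^d$, $v\in(0,\infty)^d$ and nondecreasing $\chi$. Thus inputs are graded, without noise, by a ratio of benefit to cost. With $\pi_{<\theta}=\sum_{j<\theta}\pi_j$ and $\pi_{>\theta}=\sum_{j>\theta}\pi_j$, define
$$e(\pi)=\sum_{\theta=1}^q\pi_\theta\min\{\pi_{<\theta},\pi_{>\theta}\}.$$
We have $e(\pi)\le\int_0^1\min\{s,1-s\}\,ds=1/4$. For uniform $\pi$, $e(\pi)=\lfloor(q-1)^2/4\rfloor/q^2$.

We allow more scores than (1.1). A *scoring scheme of width $D$* assigns to each $t\in[T]$ and $x\in\mathcal X$ a subspace $V_{t,x}\subset\mathbb R^{\mathcal X}$ of dimension at most $D$. The assignment may be random, independently of the sample. The available scores are the elements of
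$$W=V_{1,x_1}+\dots+V_{T,x_T}.$$
Width one covers (1.1), even if $G$ is indefinite or asymmetric. Width $D$ covers linear models with $D$ fixed or random features, and combinations of $D$ kernels. No norm constraint is imposed. We always evaluate the best score in $W$, so the training loss and the algorithm play no role.

The following theorem, to be proved in Section 4.3, is our main result.

**Theorem 1.** *For every $q\ge2$ and $0<\varepsilon<1$ there is an integer $d_0$, bounded by a polynomial in $q/\varepsilon$, with the following property. For all $d\ge d_0$ and all $T,D\in\mathbb N$ there is a finite set $\mathcal X\subset(0,1]^d$ such that, for every $\pi$ and every scoring scheme of width $D$, some $\rho\in\mathcal P(\mathcal X,\pi)$ satisfies*
$$\mathbb E\Big[\min_{g\in W}\mathcal R(\Delta g)\Big]\ge e(\pi)-\varepsilon .$$

The dimension $d_0$ depends on neither $T$ nor $D$. For comparison, consider the pairwise kernel
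$$K\big((x,\tilde x),(x',\tilde x')\big)=\langle x,x'\rangle\langle\tilde x,\tilde x'\rangle-\langle x,\tilde x'\rangle\langle\tilde x,x'\rangle.\tag{2.2}$$
Its RKHS $\mathcal H_K$ consists of the antisymmetric bilinear forms. Let $f_T$ be the element of least norm satisfying
$$\operatorname{sgn}(y_{2t-1}-y_{2t})\,f(x_{2t-1},x_{2t})\ge1\quad\text{whenever }t\le T/2\text{ and }y_{2t-1}\ne y_{2t}.\tag{2.3}$$

**Theorem 2.** *Let $\mathcal X\subset(0,1]^d$ be finite.*

*(a) For every $\pi$ and $\rho\in\mathcal P(\mathcal X,\pi)$, the function $f_T$ exists almost surely and $\mathbb E\,\mathcal R(f_T)\le d^2/T$.*

*(b) There is a positive semidefinite kernel $G$ on $\mathcal X$ such that, for every $\pi$ and $\rho\in\mathcal P(\mathcal X,\pi)$, the best score of the form (1.1) has expected ranking error at most $e(\pi)+4d/T$.*

Theorems 1 and 2(b) identify the price of using scores:
$$\lim_{d\to\infty}\ \lim_{T\to\infty}\ \sup_{\mathcal X\subset(0,1]^d\text{ finite}}\ \inf_G\ \sup_{\rho\in\mathcal P(\mathcal X,\pi)}\mathbb E\Big[\min_{g\text{ as in (1.1)}}\mathcal R(\Delta g)\Big]=e(\pi).$$
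For the pairwise rule (2.3) the corresponding limit is zero. The gap is absent in bipartite ranking and appears as soon as there is a third grade.

The proof of Theorem 1 is based on the next proposition, to be proved in Section 4.2. Let $\mu_\theta$ be the law of $x$ given $y=\theta$. For a compact interval $J$ of positive length, let $4J$ be the concentric interval four times as long. For a score $g$ define
$$\Theta^m_{\theta,\theta'}(g)=\sup_{J_1,\dots,J_m}\Big[\mu_\theta\Big\{g\in\bigcup_{s=1}^mJ_s\Big\}-\mu_{\theta'}\Big\{g\in\bigcup_{s=1}^m4J_s\Big\}\Big]\ \ge0 .$$

**Proposition 3.** *For $q\ge2$, $m\in\mathbb N$ and $0<\eta<1$ there is an integer $d$, bounded by a polynomial in $qm/\eta$, with the following property. For all $T,D$ there is a finite $\mathcal X\subset(0,1]^d$ such that, for every $\pi$ and every scoring scheme of width $D$, some $\rho\in\mathcal P(\mathcal X,\pi)$ satisfies*
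$$\mathbb E\Big[\sup_{g\in W}\Theta^m_{\theta,\theta'}(g)\Big]\le11\eta\qquad\text{for all }\theta,\theta'\in[q].$$

Our last result explains why the gap cannot be seen in the setting of [9]. There the error is $\mathcal E(f)=\mathbb E(f(x,\tilde x)-y+\tilde y)^2$, and a minimizer $f^*\in\mathcal H_K$ is assumed to exist.

**Proposition 4.** *Let $K$ be any positive semidefinite kernel on $\mathcal X^2$ whose diagonal is bounded by $\kappa^2$. There is a random scoring scheme of width one such that, for every $\rho$ with bounded outputs and every $f\in\mathcal H_K$,*
$$\mathbb E\Big[\min_{g\in W}\mathcal E(\Delta g)\Big]\le\mathcal E(f)+\frac{6\kappa^2\|f\|_K^2}{T}.$$

## 3. Related work and discussions

We first discuss work on ranking. Learning a preference function in place of a score goes back to Cohen, Schapire and Singer [11]; see also [2]. Ying and Zhou [22] show how a kernel on $\mathcal X$ induces a pairwise kernel whose RKHS consists of differences of scores. Theorem 1 rules out a reduction in the opposite direction. The kernel (2.2) is the linear case of the antisymmetric Kronecker kernel, introduced for intransitive relations in [19]. Ratios as in (2.1) are the weighted utilities of Chew [10], and their representation by antisymmetric bilinear forms is classical [13]. Related ratios arise as optimal rules in multipartite ranking [20]. Given this representation, Theorem 2(a) is a standard leave-one-out bound [21]. The contribution here is the lower bound and its sharp constant.

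We next compare with lower bounds for kernels. Ben-David, Eiron and Simon [7] and Alon, Moran and Yehudayoff [5] give classes of small VC dimension that have no exact low-dimensional linear representation. Recent lower bounds for retrieval with binary relevance likewise go through sign rank [1]. In (2.1), however, every level set is a halfspace and every comparison is linear in fewer than $d^2$ features. Lienkaemper [18] bounds the dimension needed for exact scores from below by the sign ranks of the level sets and of the comparisons. Both stay bounded for our class, while the dimension needed for scores is unbounded even at constant error.

Kamath, Montasser and Srebro [17] treat approximate and random embeddings. Their lower bounds for the span of the sample use a fixed input distribution, and they show that such bounds cannot exceed a function of the VC dimension and the accuracy. Theorem 1 therefore needs input distributions that depend on the target. The sample, and hence $W$, then carries information about the target. This is the main difficulty. We overcome it by giving the target two parameters, so arranged that an example which locates one of them well locates the other badly.

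Several ingredients have known antecedents. The first step of Lemma 5 is a two-parameter relative of the fact that perturbed identity matrices have large rank [3]. Ramsey's theorem was used to regularize a randomized learner in [4]. Exponentially weighted sums are a standard way to encode comparisons [6], and Step 5 of Section 4.2 is the usual second moment argument for spreadable sequences [16].

Finally we note the limits of the result. The size of $\mathcal X$ comes from Ramsey's theorem and grows extremely fast with $T$ and $D$. The margins are correspondingly small, so we claim the uniform rate for (2.3) and not for gradient iterations such as OPERA. The theorem concerns linear spaces of scores; the ratio in (2.1) is of course a perfect nonlinear score. We do not know whether a single dimension $d$ already forces the error $e(\pi)$ exactly.

## 4. Proofs

We use the following classical results. A *subarray* is obtained by selecting rows and columns, which keep their order.

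* **Ramsey's theorem** [14]. Given $s,c,n'$, every $c$-coloring of the subsets of size at most $s$ of a large enough set has an $n'$-element subset on which the color depends only on the size. Given $s,c,M$, every $c$-coloring of the $s\times s$ subarrays of a large enough square array is constant within some $M\times M$ subarray.
* **Erdős' theorem** [12]. Given $s,N$ and $\alpha>0$, if $M$ is large enough then every subset of $[M]^s$ of density at least $\alpha$ contains a product of $s$ sets of size $N$.

We also use Hoeffding's inequality for sampling without replacement [15] and the distribution-free uniform law of large numbers for VC classes [21].

### 4.1. Technical lemmas

An array $(e_{ij})$ of vectors in a real vector space is *$D$-split* if there are subspaces $A_i,B_j$ of dimension at most $D$ with $e_{ij}\in A_i+B_j$. An *$N$-peak* is a $(2N+1)\times(2N+1)$ subarray on which some linear functional has absolute value at least $4$ at the central entry and at most $1$ at all other entries.

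**Lemma 5.** *For every $D$ there is an $N$ with the following property. For all $M$ and $\alpha>0$ there is an $M_0$ such that, in any $D$-split $M_0\times M_0$ array, every set of at least $\alpha M_0^2$ cells contains an $M\times M$ subarray without $N$-peaks.*

*Proof.* We first show that for large $N$ no $D$-split $N\times N$ array admits functionals $\lambda_\gamma$, one for each cell $\gamma$, with
$$\lambda_\gamma(e_\gamma)=4,\qquad|\lambda_\gamma(e_{\gamma'})|\le1\quad(\gamma'\ne\gamma).\tag{4.1}$$
Suppose they exist. Put $p=4D+1$ and partition $[-1,4]$ into finitely many intervals of length at most $1/(2p^2)$. Color each $2\times2$ subarray by the list of intervals containing its sixteen numbers $\lambda_\gamma(e_{\gamma'})$. For large $N$ there is a monochromatic $2p\times2p$ subarray, which we index by $[2p]^2$. For $a,b\in[p]$ set
$$E_{ab}=e_{2a,2b}-e_{2a-1,2b}-e_{2a,2b-1}+e_{2a-1,2b-1}.$$
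Then $\lambda_{(2a,2b)}(E_{ab})\ge1$. If $a'\ne a$, the rows $2a'-1$ and $2a'$ lie on the same side of row $2a$. By the coloring, the values of $\lambda_{(2a,2b)}$ on these two rows differ by at most $1/(2p^2)$ in each column. Hence $|\lambda_{(2a,2b)}(E_{a'b'})|\le1/p^2$. The same bound holds if $b'\ne b$.

The $p^2\times p^2$ matrix $\big(\lambda_{(2a,2b)}(E_{a'b'})\big)$ is thus strictly diagonally dominant, so the $E_{ab}$ are linearly independent. But they lie in a space of dimension at most $4pD<p^2$, a contradiction.

Fix such an $N$. By the theorems of Erdős and Ramsey, for large $M_0$ the given set of cells contains a square subarray of side $\max\{M,3N\}$ in which either all or none of the $(2N+1)\times(2N+1)$ subarrays are peaks. Suppose all are. Each cell of the block $\{N+1,\dots,2N\}^2$ is then the center of a peak containing the whole block. Rescaling the functionals gives (4.1), which is impossible. So none are. ∎

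The next lemma says that, in an array without peaks, the cells where some of $m$ functionals is small cannot follow a random pattern. It is essential that $k$ does not depend on $N$.

**Lemma 6.** *For $q\ge2$, $m\in\mathbb N$ and $0<\eta<1$ there are an integer $k\ge2$, bounded by a polynomial in $qm/\eta$, and a map $H:[k]^2\to[q]$ taking each value equally often, such that for every $N$ some multiple $M$ of $k$ has the following property.*

*Divide the rows and the columns of $[M]^2$ into $k$ consecutive groups of equal size, and let $\Gamma_\theta$ be the union of the blocks $\beta\in[k]^2$ with $H(\beta)=\theta$. If $(e_\gamma)_{\gamma\in[M]^2}$ has no $N$-peak and $\lambda_1,\dots,\lambda_m$ are linear functionals, then for all $\theta,\theta'$*
$$\operatorname*{avg}_{\gamma\in\Gamma_\theta}\mathbf 1\{\min_s|\lambda_s(e_\gamma)|\le1\}\ \le\ \operatorname*{avg}_{\gamma\in\Gamma_{\theta'}}\mathbf 1\{\min_s|\lambda_s(e_\gamma)|\le4\}+\eta .$$

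*Proof.* Put $\eta_1=\eta/(5q)$, $\alpha=\eta_1/m$, $p_0=\alpha^9/40$ and $n_0=\lceil1/(p_0\eta_1)\rceil$. Call a set of cells *simple* if it is a union of $mn_0$ product sets.

Let $k$ be a multiple of $q$, and choose $H$ uniformly among the maps taking each value $k^2/q$ times. There are at most $4^{kmn_0}$ simple sets $Q\subset[k]^2$. By Hoeffding's inequality, all of them satisfy
$$\big||Q\cap H^{-1}(\theta)|-|Q|/q\big|\le\eta_1k^2\quad\text{for all }\theta,$$
except with probability at most $2q\,4^{kmn_0}e^{-2\eta_1^2k^2}$. This is below one for a polynomially bounded $k$. Fix such $k$ and $H$. Given a simple $Q\subset[M]^2$, choose independently one uniform row and one uniform column from each group. The trace of $Q$ is a simple subset of $[k]^2$. Averaging gives
$$\big||Q\cap\Gamma_\theta|-|Q|/q\big|\le\eta_1M^2 .\tag{4.2}$$

Let $E_s=\{\gamma:|\lambda_s(e_\gamma)|\le1\}$, $E=\bigcup_sE_s$ and $E^+=\{\gamma:\min_s|\lambda_s(e_\gamma)|\le4\}$. For $\omega=(i_-,i_+,j_-,j_+)\in[M]^4$, let $Q_s(\omega)$ consist of the cells $(i,j)$ with $i_-<i<i_+$ and $j_-<j<j_+$ such that the other eight cells of $\{i_-,i,i_+\}\times\{j_-,j,j_+\}$ belong to $E_s$. This is a product set, possibly empty. Let $p_s(\gamma)$ be the probability that $\gamma\in Q_s(\omega)$ for uniform $\omega$. If $M$ is large in terms of $q,m,\eta,N$, two facts hold.

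First, fewer than $\alpha M^2$ cells of $E_s$ have $p_s(\gamma)<p_0$. Indeed, let $F\subset E_s$ have density at least $\alpha$. Two applications of Jensen's inequality show that at least $\alpha^9M^6$ choices of three rows and three columns, with order and repetition, have all nine cells in $F$. So $F$ contains at least $(\alpha^9M^6-6M^5)/36\ge p_0M^6$ subarrays of size $3\times3$. Hence $\sum_{\gamma\in F}p_s(\gamma)\ge p_0M^2$, and some cell of $F$ has $p_s(\gamma)\ge p_0$.

Second, $p_s(\gamma)\le\eta_1/(mn_0)$ whenever $\gamma=(i,j)\notin E^+$. Otherwise, by Erdős' theorem, $\{\omega:\gamma\in Q_s(\omega)\}$ contains a product $I_-\times I_+\times J_-\times J_+$ of sets of size $N$. Then $(I_-\cup\{i\}\cup I_+)\times(J_-\cup\{j\}\cup J_+)$ is an $N$-peak for $\lambda_s$.

Now draw $\omega_1,\dots,\omega_{n_0}$ independently and uniformly, and let $Q=\bigcup_{s,r}Q_s(\omega_r)$. This set is simple. The two facts give
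$$\mathbb E|E\setminus Q|\le(m\alpha+e^{-n_0p_0})M^2\le2\eta_1M^2,\qquad\mathbb E|Q\setminus E^+|\le\eta_1M^2 .$$
Fix an outcome with $|E\setminus Q|+|Q\setminus E^+|\le3\eta_1M^2$. By (4.2), $|E\cap\Gamma_\theta|\le|E^+\cap\Gamma_{\theta'}|+5\eta_1M^2$. Dividing by $|\Gamma_\theta|=|\Gamma_{\theta'}|=M^2/q$ completes the proof. ∎

The third lemma produces the constant $e(\pi)$.

**Lemma 7.** *Let $y$ have law $\pi$, let $p\in\mathbb N$ and put $m=96qp^4$. Every score $g$ satisfies*
$$\mathcal R(\Delta g)\ge e(\pi)-\frac1p-3p\max_{\theta,\theta'}\Theta^m_{\theta,\theta'}(g).$$

*Proof.* Denote the maximum by $\vartheta$. Let $P_\theta$ be the law of $g(x)$ under $\mu_\theta$, and put $\bar P=q^{-1}\sum_\theta P_\theta$ and $B=12qp^3$. Take the minimum of the support of $\bar P$ and its quantiles of orders $1/p,2/p,\dots,1$. These are at most $p+1$ points. They bound at most $p$ open *gaps*, each of $\bar P$-mass at most $1/p$. The points and gaps together carry all the mass.

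Consider a gap with center $c$ and half-length $h$. Among the disjoint shells
$$\{s:\ h(1+i/B)<|s-c|\le h(1+(i+1)/B)\},\qquad0\le i<B,$$
choose one of $\bar P$-mass at most $1/B$. For this $i$, call $\{s:|s-c|\le h(1+i/B)\}$ the *enlarged gap*. If we cut it into $6B$ equal closed intervals, their fourfold dilates stay inside the union of the enlarged gap and the shell.

List the points first, and then the enlarged gaps in order of nondecreasing $h$. This gives at most $3p$ sets $I_1,I_2,\dots$. Put $C_0=\emptyset$, $C_j=I_1\cup\dots\cup I_j$ and $U_j=C_j\setminus C_{j-1}$. Cover each point by an interval so short that its fourfold dilate contains no other point of the support. Then $C_j$ is covered by at most $p+1+6Bp\le m$ intervals, and the definition of $\vartheta$ gives
$$P_\theta(C_j)\le P_{\theta'}(C_j)+\vartheta_1,\qquad\vartheta_1=\vartheta+qp/B .$$
Hence $|P_\theta(U_j)-P_{\theta'}(U_j)|\le2\vartheta_1$. The numbers $u_j=\min_\theta P_\theta(U_j)$ therefore satisfy $1-6p\vartheta_1\le\sum_ju_j\le1$.

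An enlarged gap extends beyond its own gap by less than $h$ on each side. It thus meets at most one later gap on each side. So $u_j\le\bar P(U_j)\le3/p$ whenever $I_j$ is an enlarged gap.

Let $i<j$. Since $U_i\subset I_i$ and $U_j$ misses the interval $I_i$, each value in $U_j$ lies above all of $U_i$ or below all of it. Given an example of grade $\theta$ with score in $U_j$, a second example has its score in $U_i$ and is misordered with probability at least $u_i\min\{\pi_{<\theta},\pi_{>\theta}\}$. So each of $U_j\times U_i$ and $U_i\times U_j$ contributes at least $e(\pi)u_iu_j$ to $\mathcal R(\Delta g)$. If $I_j$ is a point, the ties in $U_j\times U_j$ contribute at least $\frac12\Pr\{y\ne\tilde y\}u_j^2\ge e(\pi)u_j^2$. Summing, and using $e(\pi)\le1/4$,
$$\mathcal R(\Delta g)\ge e(\pi)\Big[\Big(\sum_ju_j\Big)^2-\frac3p\Big]\ge e(\pi)-3p\vartheta_1-\frac3{4p}=e(\pi)-\frac1p-3p\vartheta .\qquad∎$$

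### 4.2. Bounded intervals do not separate the grades

*Proof of Proposition 3.* Take $k$ and $H$ from Lemma 6 and put $d=k^2$. The other parameters will be chosen in the order $S,L,N,M,M_0,R,\delta,n',n$. None depends on the scheme or on $\pi$. On a finite input space, the quantity to be bounded depends on only finitely many combinatorial properties of the scheme. We may therefore assume that the scheme has finitely many outcomes, so that all choices below are measurable.

**Step 1: the distributions.** An *item* is an increasing tuple $\xi_1<\dots<\xi_{k-1}<\zeta_1<\dots<\zeta_{k-1}$ in $[n]$. With $\Lambda=2qk^2$, we identify it with the vector $x\in(0,1]^{k\times k}$ given by
$$x_{ab}=\Lambda^{-\sum_{r<a}\xi_r-\sum_{r<b}\zeta_r}.$$
This identification is injective. Let $\mathcal X$ be the set of all items.

For integers $w_1,w_2$ put $v_{ab}=\Lambda^{(a-1)w_1+(b-1)w_2}$ and $u_{ab}=H(a,b)v_{ab}$. Then
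$$\log_\Lambda(v_{ab}x_{ab})=\sum_{r<a}(w_1-\xi_r)+\sum_{r<b}(w_2-\zeta_r).$$
If the item contains neither $w_1$ nor $w_2$, this integer has a unique maximum at
$$\beta=\big(1+\#\{r:\xi_r<w_1\},\ 1+\#\{r:\zeta_r<w_2\}\big).$$
Thus $\langle u,x\rangle/\langle v,x\rangle$ is within $(q-1)k^2/\Lambda<1/2$ of $H(\beta)$. Taking $\chi$ to be rounding to $[q]$, the grade of the item is $H(\beta)$.

A *nest* is an increasing tuple in $[n]$ made of two consecutive halves, each of length $2(k-1)L+1$. Their middle entries are $w_1$ and $w_2$. In each half, the other entries form $L$ concentric *layers*, each with $k-1$ entries on either side of the middle. The layers are numbered $1,\dots,L$ **from the inside out in the first half, and from the outside in in the second half**.

For a *level* $\ell\in[L]$ and $\beta=(a,b)\in[k]^2$, define the item $x(\ell,\beta)$ as follows. Its $\xi$ consists of the $a-1$ innermost left entries and the $k-a$ innermost right entries of layer $\ell$ in the first half. Its $\zeta$ is taken in the same way from layer $\ell$ of the second half, with $b$ in place of $a$. Its grade is $H(\beta)$.

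Let $\mu_\theta$ be the law of $x(\ell,\beta)$ when the *index* $(\ell,\beta)$ is uniform on $[L]\times H^{-1}(\theta)$. Drawing $y$ from $\pi$ and then $x$ from $\mu_y$ defines a distribution $\rho\in\mathcal P(\mathcal X,\pi)$. It remains to choose the nest.

**Step 2: replacing the supremum by a selection rule.** Since $\dim W\le TD$, the sets $\{g\in\bigcup_{s\le m}J_s\}$ with $g\in W$ form a class whose VC dimension is bounded in terms of $m$ and $TD$. Choose $T'$ so that, for every such class and every distribution, the expected uniform deviation of frequencies from probabilities on $T'$ independent points is at most $\eta/4$. Put $S=T+2T'$ and $L=\lceil S/\eta\rceil$.

For each outcome of the scheme and each list $\mathbf x=(x_1,\dots,x_S)\in\mathcal X^S$, choose $g\in\sum_{t\le T}V_{t,x_t}$ and intervals $J_s=[c_s-h_s,c_s+h_s]$ that maximize
$$\sum_{t=T+1}^{T+T'}\mathbf 1\Big\{g(x_t)\in\bigcup_sJ_s\Big\}-\sum_{t=T+T'+1}^{S}\mathbf 1\Big\{g(x_t)\in\bigcup_s4J_s\Big\}.$$
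This rule does not refer to a nest. Set $g_s^{\mathbf x}=(g-c_s)/h_s$ and
$$Y(\mathbf x,x)=\mathbf 1\{\min_s|g^{\mathbf x}_s(x)|\le1\},\qquad Y^+(\mathbf x,x)=\mathbf 1\{\min_s|g^{\mathbf x}_s(x)|\le4\}.$$
Draw the three parts of $\mathbf x$ independently from the input marginal of $\rho$, from $\mu_\theta$ and from $\mu_{\theta'}$. The choice of $T'$ gives
$$\mathbb E\sup_{g\in W}\Theta^m_{\theta,\theta'}(g)\le\mathbb E\Big[\int Y(\mathbf x,\cdot)\,d\mu_\theta-\int Y^+(\mathbf x,\cdot)\,d\mu_{\theta'}\Big]+\eta .$$
Condition on the sequence $\sigma$ of the $S$ indices, and write $\mathbf x(\sigma)$ for the resulting list. At most a fraction $\eta$ of the levels occur in $\sigma$. So it suffices to find a nest such that, for all $\theta,\theta'$, all $\sigma$ and every level $\ell$ not occurring in $\sigma$,
$$\operatorname*{avg}_{H(\beta)=\theta}p_\beta-\operatorname*{avg}_{H(\beta)=\theta'}p^+_\beta\le9\eta .\tag{4.3}$$
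Here $p_\beta=\mathbb E\,Y(\mathbf x(\sigma),x(\ell,\beta))$, and $p_\beta^+$ is defined likewise with $Y^+$. From now on, expectations are over the scheme only.

Take $N$ from Lemma 5 for $m(TD+1)$-split arrays, and then $M$ from Lemma 6. Put $C_*=\lceil1/\eta\rceil^{2k^2}$, and take $M_0$ from Lemma 5 with $\alpha=\eta/C_*$. The integer $R$ and the number $\delta\in(0,\eta]$ are fixed in Step 5 and depend only on $M_0,k,\eta$.

**Step 3: choosing the nest.** Two lists of items have the same *order type* if an increasing bijection between the integers occurring in them carries one list to the other. Consider the numbers
$$\mathbb E\big[Y(\mathbf x,x)Y(\mathbf x,x')\big]\quad\text{and}\quad\mathbb E\big[Y^+(\mathbf x,x)Y^+(\mathbf x,x')\big].\tag{4.4}$$
Color each subset of $[n]$ of size at most $2(k-1)(S+2)$ by recording these numbers, rounded down to multiples of $\delta$, for all lists $(\mathbf x,x,x')$ formed from it. Lists are labelled by the ranks of their integers within the subset. The number of colors depends only on $k,S,\delta$.

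Let $n'$ be large enough to accommodate a nest and each configuration of Step 4. For large $n$, Ramsey's theorem gives a set $I\subset[n]$ of size $n'$ on which the numbers (4.4) depend, up to an error $\delta$, only on the order type. Taking $x=x'$ shows the same for $\mathbb EY$ and $\mathbb EY^+$. Choose any nest inside $I$. We fix $\theta,\theta',\sigma,\ell$ and prove (4.3).

**Step 4: a split array.** We lay out an auxiliary configuration inside $I$ by modifying the pattern of the nest. In each half, do the following.

* Keep the layers outside layer $\ell$, and delete layer $\ell$.
* Replace the *core*, meaning the middle entry and the layers inside layer $\ell$, by $M_0$ consecutive copies.
* Number the spaces before, between and after these copies by $0,\dots,M_0$. Insert into each space $k-1$ consecutive *slots*, each containing $R$ new entries.

For a cell $\gamma=(i,j)\in[M_0]^2$, form the list $\mathbf x_\gamma$ with indices $\sigma$, using core copy $i$ in the first half and core copy $j$ in the second. Because the layers are numbered in opposite directions, an item of level below $\ell$ depends only on $i$, and an item of level above $\ell$ depends only on $j$. Every $g_s^{\mathbf x}$ lies in the sum of the constants and the spaces $V_{t,x_t}$, $t\le T$. Hence, for each outcome of the scheme, the array
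$$e_\gamma=\big(g_1^{\mathbf x_\gamma},\dots,g_m^{\mathbf x_\gamma}\big)\in(\mathbb R^{\mathcal X})^m$$
is $m(TD+1)$-split.

A *placement* $\Pi$ is a pair of nondecreasing sequences $(\nu_r)_{r<k}$ and $(\nu'_r)_{r<k}$ in $\{0,\dots,M_0\}$. Its items are those with $\xi_r$ in slot $r$ of space $\nu_r$ in the first half, and $\zeta_r$ in slot $r$ of space $\nu'_r$ in the second half. For $\gamma=(i,j)$ put
$$\beta(\gamma,\Pi)=\big(1+\#\{r:\nu_r<i\},\ 1+\#\{r:\nu'_r<j\}\big).$$
For every item $x$ of $\Pi$, the list $(\mathbf x_\gamma,x)$ has the same order type as $\big(\mathbf x(\sigma),x(\ell,\beta(\gamma,\Pi))\big)$. Let $\bar Y_{\gamma,\Pi}$ and $\bar Y^+_{\gamma,\Pi}$ be the averages of $Y(\mathbf x_\gamma,x)$ and $Y^+(\mathbf x_\gamma,x)$ over the items of $\Pi$. By Step 3,
$$\big|\mathbb E\bar Y_{\gamma,\Pi}-p_{\beta(\gamma,\Pi)}\big|\le\delta,\qquad\big|\mathbb E\bar Y^+_{\gamma,\Pi}-p^+_{\beta(\gamma,\Pi)}\big|\le\delta .\tag{4.5}$$

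**Step 5: the averages nearly depend only on $\gamma$ and $\beta$.** We claim that $\beta(\gamma,\Pi)=\beta(\gamma,\Pi')$ implies
$$\big\|\bar Y_{\gamma,\Pi}-\bar Y_{\gamma,\Pi'}\big\|_{L^2}\le4k\sqrt{2/R+2\delta},\tag{4.6}$$
and likewise for $\bar Y^+$.

Suppose first that the placements differ in a single term. Fix all other entries of the item. Let $Y_z$ be the value of $Y(\mathbf x_\gamma,\cdot)$ when the remaining entry is $z$, where $z$ runs over the two slots in question. No integer of $\mathbf x_\gamma$ and no other entry of the item lies in or between these slots. So all pairs $z<z'$ give the same order type, and there is a $c\ge0$ with $\mathbb E[Y_zY_{z'}]\in[c,c+\delta]$ for all $z\ne z'$. The difference of the two slot averages therefore has second moment at most
$$R^{-2}\big[2R+2R(R-1)(c+\delta)-2R^2c\big]\le2/R+2\delta .$$
Averaging over the other entries preserves this bound.

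In general, move each of $\Pi$ and $\Pi'$ to their termwise minimum by lowering the terms in the order $r=1,2,\dots$. Every intermediate step is a placement with the same value of $\beta(\gamma,\cdot)$. At most $4k$ steps are needed in total, which proves (4.6).

For each $\gamma$ and $\beta$, fix a placement $\Pi$ with $\beta(\gamma,\Pi)=\beta$, and denote its two averages by $U_{\gamma,\beta}$ and $U^+_{\gamma,\beta}$. The number of pairs $(\gamma,\Pi)$ depends only on $M_0$ and $k$. By (4.6) and Markov's inequality, we can choose $R$ and $\delta$ so that, with probability at least $1-\eta$,
$$|\bar Y_{\gamma,\Pi}-U_{\gamma,\beta(\gamma,\Pi)}|\le\eta\quad\text{and}\quad|\bar Y^+_{\gamma,\Pi}-U^+_{\gamma,\beta(\gamma,\Pi)}|\le\eta\qquad\text{for all }\gamma,\Pi.\tag{4.7}$$

**Step 6: conclusion.** Define
$$Z_\gamma=\operatorname*{avg}_{H(\beta)=\theta}U_{\gamma,\beta}-\operatorname*{avg}_{H(\beta)=\theta'}U^+_{\gamma,\beta}\ \le1 ,$$
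and fix an outcome satisfying (4.7). Divide $[M_0]^2$ into at most $C_*$ classes, within each of which all $2k^2$ numbers $U_{\gamma,\beta},U^+_{\gamma,\beta}$ vary by at most $\eta$.

Let $\gamma$ belong to a class with at least $\eta M_0^2/C_*$ cells. By Lemma 5, this class contains an $M\times M$ subarray without $N$-peaks. Let its rows be $i_1<\dots<i_M$ and its columns $j_1<\dots<j_M$. Take the placement $\Pi$ with $\nu_r=i_{rM/k}$ and $\nu'_r=j_{rM/k}$. For each cell $\gamma'$ of the subarray, $\beta(\gamma',\Pi)$ is exactly the block that contains $\gamma'$.

For every item $x$ of $\Pi$, apply Lemma 6 to the subarray, with $\lambda_s$ the evaluation of the $s$-th component at $x$. Averaging over $x$ yields
$$\operatorname*{avg}_{\gamma'\in\Gamma_\theta}\bar Y_{\gamma',\Pi}\le\operatorname*{avg}_{\gamma'\in\Gamma_{\theta'}}\bar Y^+_{\gamma',\Pi}+\eta .$$
If $\gamma'$ lies in block $\beta$, then $\bar Y_{\gamma',\Pi}$ is within $2\eta$ of $U_{\gamma,\beta}$, by (4.7) and the definition of the classes. The same holds for $\bar Y^+$ and $U^+$. Hence $Z_\gamma\le5\eta$.

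The smaller classes contain at most $\eta M_0^2$ cells in total, and (4.7) fails with probability at most $\eta$. Therefore $\mathbb E\operatorname*{avg}_\gamma Z_\gamma\le7\eta$. By (4.5), the left side of (4.3) is at most $7\eta+2\delta\le9\eta$. ∎

### 4.3. Proofs of the main results

*Proof of Theorem 1.* Put $p=\lceil2/\varepsilon\rceil$, $m=96qp^4$ and $\eta=\varepsilon/(66pq^2)$. Let $d_0$, $\mathcal X$ and $\rho$ be given by Proposition 3. Apply Lemma 7 to every $g\in W$, and bound the maximum over $(\theta,\theta')$ by the sum of the $q^2$ nonnegative terms. This gives
$$\mathbb E\min_{g\in W}\mathcal R(\Delta g)\ge e(\pi)-\frac1p-33pq^2\eta\ge e(\pi)-\varepsilon .$$
For $d>d_0$, repeat one coordinate of $x$ and divide the corresponding entries of $u$ and $v$ equally among its copies. ∎

*Proof of Theorem 2.* (a) The function $F(x,\tilde x)=\langle u,x\rangle\langle v,\tilde x\rangle-\langle v,x\rangle\langle u,\tilde x\rangle$ lies in $\mathcal H_K$. By (2.1), it has the sign of $y-\tilde y$ whenever $y\ne\tilde y$. A large multiple of $F$ therefore satisfies (2.3).

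Consider the same problem with $\lfloor T/2\rfloor+1$ independent pairs. By the optimality conditions and Carathéodory's theorem for cones, its solution is a nonnegative combination of at most $\dim\mathcal H_K\le\binom d2$ active constraint vectors. Deleting any other pair leaves the solution unchanged, so the deleted pair incurs no error. By exchangeability,
$$\mathbb E\,\mathcal R(f_T)\le\binom d2\Big/\big(\lfloor T/2\rfloor+1\big)\le d^2/T .$$

(b) Enumerate $\mathcal X$ by a bijection $\iota:\mathcal X\to[|\mathcal X|]$. Linear forms without zeros on $\mathcal X$ have finitely many sign patterns there. Fix one representative $h$ for each pattern. Choose $\lambda>1$ so large that, for all representatives, $|h(x)|\lambda^{\iota(x)}$ is strictly increasing and $|h(x)|\lambda^{-\iota(x)}$ is strictly decreasing in $\iota(x)$. Define
$$\phi(x)=\big(\lambda^{\iota(x)}x,\ \lambda^{-\iota(x)}x\big)\in\mathbb R^{2d},\qquad G(x,x')=\langle\phi(x),\phi(x')\rangle .$$

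Given $\rho$, let $\theta_0<q$ be the largest $\theta$ with $\pi_{<\theta}\le\pi_{>\theta}$. For a suitable $c$, the form $\langle u-cv,\cdot\rangle$ has no zero on $\mathcal X$ and is positive, on the support of $\rho$, exactly when $y>\theta_0$. Let $h$ be its representative and put $g_\pm=h\,\lambda^{\pm\iota}$. Both scores are linear in $\phi$.

For $x\ne\tilde x$, one of $\Delta g_+(x,\tilde x)$ and $\Delta g_-(x,\tilde x)$ has the sign of $h(x)$, and the other has the sign of $-h(\tilde x)$. Hence
$$\mathcal R(\Delta g_+)+\mathcal R(\Delta g_-)=2\Pr\{(y-\tilde y)h(x)<0\}=2e(\pi),$$
so one of the two scores has error at most $e(\pi)$.

Project its weight vector onto the span of $\phi(x_1),\dots,\phi(x_T)$. The resulting score has the form (1.1) and is unchanged at every $x$ with $\phi(x)$ in that span. Among $T+1$ vectors in $\mathbb R^{2d}$, at most $2d$ lie outside the span of the others. So a new input falls outside the span with probability at most $2d/(T+1)$, and the expected ranking error grows by at most $4d/T$. ∎

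*Proof of Proposition 4.* Write $f^a(x,\tilde x)=\frac12\big(f(x,\tilde x)-f(\tilde x,x)\big)$ and $\bar g(x)=\mathbb E_{\tilde x}f^a(x,\tilde x)$. Then $\bar g$ has mean zero, and for every score $h$
$$\mathbb E[f\,\Delta h]=2\,\mathbb E[\bar g\,h]=\mathbb E[\Delta\bar g\,\Delta h].$$
So $\Delta\bar g$ is the $L^2$ projection of $f$ onto the differences of scores. The conditional mean of $y-\tilde y$ is such a difference, and thus $\mathcal E(\Delta\bar g)\le\mathcal E(f)$.

Let $\{\psi_r\}$ be an orthonormal basis of $\mathcal H_K$, and let $\epsilon_{tr}$ be independent uniform signs. Put $\Psi_t=\sum_r\epsilon_{tr}\psi_r^a$, and let $V_{t,x}$ be spanned by $\Psi_t(\cdot,x)$. With $\alpha_t=\sum_r\epsilon_{tr}\langle f,\psi_r\rangle_K$, consider
$$g=\frac1T\sum_{t=1}^T\alpha_t\Psi_t(\cdot,x_t)\in W .$$
At each fixed $x$ the summands are independent with mean $\bar g(x)$. Their second moments are at most $3\kappa^2\|f\|_K^2$, by the Cauchy–Schwarz inequality and the bound $\mathbb EZ^4\le3(\mathbb EZ^2)^2$ for weighted sums of independent signs. Since $\|\Delta h\|_{L^2}^2\le2\|h\|_{L^2}^2$, we conclude that
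$$\mathbb E\,\mathcal E(\Delta g)=\mathcal E(\Delta\bar g)+\mathbb E\|\Delta(g-\bar g)\|_{L^2}^2\le\mathcal E(f)+\frac{6\kappa^2\|f\|_K^2}{T}.\qquad∎$$
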